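# A Dichotomy for Algebraic Learning and Grounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the algebras over which word meanings can be learnt efficiently from descriptions of scenes, when the learner is not told which objects a description is about. The domains and known operations are arbitrary, every unknown has finitely many candidate meanings, and a description is a conjunction of two possibly negated terms. Under a standard conjecture on local pseudorandom generators, polynomial-time learning is possible exactly when the terms are polynomials of bounded degree over a single prime field. In that case, grounding also takes polynomial time. For learning from statistical queries we obtain an unconditional classification. The main step is a Ramsey theorem for Boolean functions: every function of large degree over $\mathbb F_p$ contains, up to negations, a long conjunction or a long counter modulo another prime.

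## 1 Introduction

A learner who hears that there is a red ball in the room faces two unknowns. It does not know what the words mean, and it does not know which object makes the sentence true. Each would be easier to find if the other were given. How hard it is to find both should depend on how the language composes the meanings of words into the meanings of sentences.

Björklund, Dahlgren Lindström and Drewes (2022) formalise this situation by *template algebras*, in which some operations are left undefined. An example consists of a term and a set of objects, and its value is obtained by optimising over all *groundings* of the variables in the objects. They ask which properties of the domains and operations make learning possible. They also ask about the cost of predicates of higher arity, and about scenes that are too large for all groundings to be tried.

We answer these questions for templates in which every unknown has finitely many candidate meanings. The algebra itself may be infinite, and may compute with strings, pictures or numbers. There turn out to be only two obstacles to efficient learning. One is the ability to express arbitrarily long conjunctions, and the other is the ability to count modulo two different primes. More precisely, Theorem 17 shows that every template algebra whose terms can be evaluated efficiently is of one of three kinds.

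- It expresses neither long conjunctions nor counting. It is then learnable in polynomial time, even from statistical queries.
- It expresses no long conjunctions and counts modulo exactly one prime. It is then learnable in polynomial time, but not from statistical queries.
- It expresses long conjunctions or counts modulo two primes. It is then not learnable from statistical queries, and any polynomial-time learner would break Goldreich's pseudorandom generator.

The classification does not depend on the arity of the unknown predicates. In the first two cases, polynomially many groundings suffice for any example, however many variables it has.

The difficulty lies in showing that the absence of the two obstacles yields an algorithm, since an arbitrary algebra has no structure to start from. We recover this structure from the Boolean functions that its terms compute. Theorem 11 states that a class of Boolean functions, closed under substituting literals and constants and under complement, has bounded degree over $\mathbb F_p$ if and only if it omits some conjunction and counts modulo no other prime. The proof extracts a finite $p$-group from the class by Ramsey's theorem, and analyses it with the inverse theorem for the Gowers norms.

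### 1.1 Related work

Word learning under referential uncertainty was studied algorithmically by Siskind (1996). It is closely related to multiple-instance learning. There, Blum and Kalai (1998) give a general reduction for independent instances, while Auer, Long and Srinivasan (1998) show that dependent instances make rectangles as hard to learn as DNF formulas. Wang, Tsamoura and Roth (2023) give statistical conditions for learning perception through a symbolic component.

Classifications of efficient learnability are known for quantified formulas and conjunctive queries (Dalmau, 1999; Chen and Valeriote, 2019), and for propositional formulas over a fixed basis (see ten Cate, 2026). In these results the domain is finite, the formula is hidden, and the examples are assignments. Here the examples are formulas, and their interpretation and grounding are hidden.

The closest precursor of our structure theorem is due to Barrington, Straubing and Thérien (1990). They show that programs over a fixed finite nilpotent group are described by polynomials of bounded degree and cannot compute long conjunctions. We prove a converse in which no model of computation is given. Boolean functions of bounded real degree depend on boundedly many variables (Nisan and Szegedy, 1994), as do those of bounded degree in two characteristics (Gopalan, Lovett and Shpilka, 2010). We know of no earlier characterisation of bounded degree over $\mathbb F_p$ by conjunctions and counters. The idea that recurrence along cubes forces nilpotent structure comes from dynamics (Antolín Camarena and Szegedy, 2010; Bergelson and Leibman, 2018; Host and Kra, 2018), where Lemmas 7 and 8 have familiar counterparts.

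Once the structure is known, our learner combines linearisation (Arora and Ge, 2011) with the closure algorithm (Helmbold, Sloan and Warmuth, 1992). The hardness proof follows the method of Daniely and Vardi (2021) and uses the representation of disjunction by Barrington, Beigel and Rudich (1994). Mixing moduli was proposed as a source of hardness by Boneh et al. (2018).

### 1.2 Outline

Section 2 collects the results that we use, and Section 3 defines the learning problem. Section 4 proves the structure theorem and Section 5 the classification. Section 6 applies it to string languages, picture languages and scene descriptions, and Section 7 discusses what remains open.

## 2 Preliminaries

### 2.1 Sets and Boolean functions

We write $[n]=\{1,\dots,n\}$ and identify vectors in $\{0,1\}^n$ with subsets of $[n]$. Throughout, $p$ and $q$ are primes. Every $f\colon\{0,1\}^n\to\mathbb F_p$ is given by a unique multilinear polynomial, whose degree is the *degree of $f$ over $\mathbb F_p$*. The coefficient of the monomial $z^S=\prod_{i\in S}z_i$ is $\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(T)$.

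For a sequence $s\colon\mathbb N\to\mathbb F_p$, let $\Delta s(j)=s(j+1)-s(j)$. The coefficient of $z^S$ in $s(|z|)$ is $\Delta^{|S|}s(0)$, and $\Delta^{p^e}s(j)=s(j+p^e)-s(j)$. Newton's interpolation formula therefore gives the following fact.

**(F1)** A sequence $s$ has period $p^e$ if and only if it is a linear combination of the sequences $\binom{\cdot}{j}$ with $j<p^e$. This holds if and only if $z\mapsto s(|z|)$ has degree less than $p^e$ on every cube.

Besides Ramsey's theorem, we need the finite unions theorem (see Graham, Rothschild and Spencer, 1990).

**(F2)** Given $\kappa$ and $c$, let $n$ be sufficiently large. For every $c$-colouring of the nonempty subsets of $[n]$, there are $\kappa$ disjoint nonempty sets all of whose nonempty unions have the same colour.

### 2.2 Differences and uniformity

For a function $\psi$ from a group to an abelian group, the *difference* in direction $h$ is $\Delta_h\psi(x)=\psi(xh)-\psi(x)$. Let $V$ be a finite vector space over $\mathbb F_p$. A map $P\colon V\to\mathbb R/\mathbb Z$ is a *polynomial of degree less than $j$* if all its $j$-fold differences vanish. We then call $\mathrm e(P)=\exp(2\pi iP)$ a *phase* of degree less than $j$. For $z\in\{0,1\}^j$ and $h\in V^j$, put $z\cdot h=\sum_i z_ih_i$. The Gowers norm of $F\colon V\to\mathbb C$ is defined by
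$$\|F\|_{U^j}^{2^j}=\mathbb E_{x\in V,\,h\in V^j}\prod_{z\in\{0,1\}^j}\mathcal C^{|z|}F(x+z\cdot h),$$
where $\mathcal C$ is complex conjugation. We use the following results of Tao and Ziegler (2012).

**(F3)** For all $p$, $j\ge1$ and $\eta>0$ there is a $c>0$, independent of $V$, with this property: if $|F|\le1$ and $\|F\|_{U^j}\ge\eta$, then $|\mathbb E\,F\,\mathrm e(-P)|\ge c$ for a polynomial $P$ of degree less than $j$. Moreover, every polynomial $P$ of degree less than $j$ with $P(0)=0$ satisfies $p^jP=0$.

### 2.3 Local pseudorandom generators

Let $P\colon\{0,1\}^k\to\{0,1\}$ be a predicate. The generator of Goldreich (2000) chooses a uniformly random secret $x\in\{0,1\}^n$. It then draws independent uniform tuples $(i_1,\dots,i_k)$ of distinct indices, and labels each by $P(x_{i_1},\dots,x_{i_k})$. Our only unproved assumption is the following.

**(H)** There is a constant $c_0$ such that, for every integer $s>1$, some predicate of arity $k\le c_0s$ has this property: no randomised polynomial-time algorithm distinguishes $n^s$ labelled tuples from $n^s$ tuples with independent uniform labels, with advantage greater than $1/3$ for all large $n$.

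Applebaum and Lovett (2018) conjecture this for the XOR-MAJ predicates; see also Daniely and Vardi (2021). The hypothesis concerns random tuples, so it is not affected by the attack of Hair and Sahai (2026) on specially constructed expanders.

## 3 Learning from Grounded Descriptions

A *template algebra* $\mathcal A$ consists of a typed algebra with finitely many known operations, together with finitely many *categories*. A category is a finite nonempty set of candidate operations with a common type signature. Candidates may be nullary, in which case they are simply values. The domains are arbitrary, except that there is an *evaluation type* with domain $\{0,1\}$. An ordered evaluation domain is accommodated by including threshold tests among the known operations.

Fix a maximal arity $a\ge1$. A *task of size $n$* consists of at most $n$ *objects* and at most $n$ *words*. Every word $w$ has a category and an arity $a_w\in\{0,\dots,a\}$. An *atom* is an expression $w(o_1,\dots,o_{a_w})$ in which the $o_i$ are objects. A *lexicon* $\lambda$ assigns to every atom a candidate from the category of its word. Words can thus stand for unknown properties of objects, relations between objects, or operations of the algebra.

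Terms are built from the known operations and from symbols $w(x_1,\dots,x_{a_w})$, where the $x_i$ are variables. Such a symbol has the type signature of the category of $w$, and each of its occurrences is a *slot*. We assume that a term of the evaluation type can be evaluated in polynomial time once every slot has been given a candidate. Only the upper bounds use this.

A *description* $\varphi$ is a conjunction of two terms of the evaluation type, each possibly negated. An *example* is a pair $(\varphi,O)$, where the *scene* $O$ is a set of objects. A *grounding* is an injective map $g$ from the variables of $\varphi$ to $O$. It turns every slot into an atom, so a lexicon gives $\varphi$ a truth value $\mathrm{val}_\lambda(\varphi,g)$. The *label* of the example is
$$\mathrm{val}_\lambda(\varphi,O)=\max_g\ \mathrm{val}_\lambda(\varphi,g),$$
which is $0$ if there is no grounding.

We call $\mathcal A$ *learnable* if labels can be predicted in the usual PAC sense. That is, for every task, lexicon and distribution on examples, an algorithm that receives independent labelled examples finds, with probability $1-\delta$, a polynomial-time predictor of error at most $\epsilon$. Its running time must be polynomial in $n$, $1/\epsilon$, $1/\delta$ and a bound on the size of the descriptions. We call $\mathcal A$ *SQ-learnable* if this can be done from *statistical queries* alone (Kearns, 1998). These return the expectation of a $[-1,1]$-valued function of the labelled example, up to an inverse polynomial tolerance.

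We do not require the predictor to be a lexicon. This strengthens the lower bounds, and it is needed for the upper bounds. Indeed, for a single Boolean word $w$, true examples $(w(x),O)$ and $(\neg w(x),O)$ are positive and negative clauses, so finding a consistent lexicon is already NP-hard.

**Definition 1.** A *minor* of a function on $\{0,1\}^m$ is a function on some cube $\{0,1\}^k$ obtained by substituting a constant, a variable or a negated variable for each argument. A nonempty class $\mathcal K$ of Boolean functions is *closed* if it contains the minors and complements of its members. It *conjoins* if it contains $z_1\wedge\dots\wedge z_k$ for every $k$. It *counts modulo $q$* if there is a nonconstant $\chi\colon\mathbb Z_q\to\{0,1\}$ such that it contains $\chi(z_1+\dots+z_k)$ for every $k$.

**Definition 2.** Let $t$ be a description or a term of the evaluation type, whose slots have categories $C_1,\dots,C_m$. Its *table* $\bar t\colon C_1\times\dots\times C_m\to\{0,1\}$ gives its value when the slots are filled independently. The class $\mathcal K(\mathcal A)$ consists of the constants, the functions
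$$z\mapsto\bar t(c_1(z),\dots,c_m(z)),$$
and their complements. Here $t$ is any term of the evaluation type, over any set of words, and each $c_i\colon\{0,1\}^k\to C_i$ depends on at most one coordinate.

The class $\mathcal K(\mathcal A)$ is closed and does not depend on $a$.

## 4 Boolean Functions without Long Conjunctions

In the lemmas of this section, $\mathcal K$ is a closed class that omits the conjunction of $\kappa\ge2$ variables. Consequently, no member of $\mathcal K$ with at least $\kappa$ variables takes a value exactly once. All bounds may depend on $\kappa$ and $p$.

### 4.1 From functions to languages

Let $\mathcal K_r$ consist of the functions $\Phi(f_1,\dots,f_r)$, where the $f_i\in\mathcal K$ have a common domain and $\Phi$ is any map from $\{0,1\}^r$ to any set. This class is closed under minors.

**Lemma 3.** *For every $r$ there is a $k(r)$ such that no member of $\mathcal K_r$ with at least $k(r)$ variables takes a value exactly once. In particular, two members of $\mathcal K_r$ with at least $k(2r)$ variables cannot differ at exactly one point.*

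*Proof.* Take $k(r)$ from (F2) with $2^r$ colours. Suppose that $\Phi(f_1,\dots,f_r)$ takes some value only once. After negating variables, it does so at $0$. Colour each nonempty set by its value under $(f_1,\dots,f_r)$, and take $\kappa$ disjoint sets whose nonempty unions share a colour. This colour differs from the value at $0$ in some component $f_i$. Identify the variables within each of the $\kappa$ sets, and set the others to $0$. The resulting minor of $f_i$ has $\kappa$ variables and takes a value exactly once, a contradiction.

For the second claim, apply the first to the indicator of disagreement. ∎

**Lemma 4.** *For every $r$ there is a $\delta>0$ with the following property. If $f_1,\dots,f_N\colon\{0,1\}^n\to\mathbb F_p$ are nonzero members of $\mathcal K_r$, then at least $\delta N$ of them are nonzero at a common point.*

*Proof.* Let $k=k(r)$. Colour the elements of $[n]$ independently and uniformly with colours from $[k]$. Choose $T\subseteq[k]$ uniformly, and let $y$ be the set of elements whose colour is in $T$. It suffices to show that $f_i(y)\ne0$ with probability at least $\delta=(2k)^{-k}$ for each $i$.

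Let $x$ be an inclusion-minimal set with $f_i(x)\neq0$. Lemma 3, applied to the subsets of $x$, shows that $|x|<k$. Condition on the colour classes $B_1,\dots,B_k$ of $[n]\setminus x$. By Lemma 3, the minor $S\mapsto f_i(x\cup\bigcup_{j\in S}B_j)$ repeats its value at $\emptyset$ at some $S\ne\emptyset$. With probability at least $2^{-k}k^{-k}$, we have $T=S$ and every element of $x$ has its colour in $S$. In that case $f_i(y)=f_i(x)$. ∎

**Lemma 5.** *Let $D\ge1$ and $\Omega=\{0,1\}^D$. Suppose that, for every $N$, some $f\in\mathcal K$ has $N$ disjoint sets of $D$ variables, each contained in a monomial of $f$ over $\mathbb F_p$. Then there is a function $F\colon\Omega^*\to\{0,1\}$ such that*

1. *inserting or deleting the letter $0\in\Omega$ does not change the value of $F$,*
2. *the restriction of $F$ to $\Omega^m=\{0,1\}^{Dm}$ is in $\mathcal K$ for every $m$, and*
3. *the restriction of $F$ to $\Omega$ has degree $D$ over $\mathbb F_p$.*

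*Proof.* Let the sets be $A_1,\dots,A_N$, and put
$$f_i(x)=\sum_{T\subseteq A_i}(-1)^{D-|T|}f((x\setminus A_i)\cup T)\in\mathbb F_p .$$
This function is in $\mathcal K_{2^D}$. It is nonzero because $A_i$ is contained in a monomial of $f$. By Lemma 4, some $M\ge\delta N$ of the $f_i$ are nonzero at a common point $x$. Negate the variables in $x$, and then fix to $0$ the variables outside these $M$ sets. We obtain a member of $\mathcal K$ on $\Omega^M$ that has degree $D$ in each position when the other positions hold $0$. Here $M$ can be arbitrarily large.

Fix $m$. For each $j\le m$, colour every set of $j$ positions by the function on $\Omega^j$ obtained by reading these positions in increasing order and putting $0$ elsewhere. If $M$ is large, Ramsey's theorem gives $m$ positions on which all these colourings are constant. The colours define a function on strings of length at most $m$ that has the three properties. For each $m$ there are finitely many such functions, and restricting one to shorter strings gives another. König's lemma now yields $F$. ∎

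### 4.2 From languages to groups

A *program* over a monoid $G$ is a map $z\mapsto g_1^{\ell_1}\cdots g_s^{\ell_s}$ from a cube to $G$, where each $\ell_j$ is a constant, a variable or a negated variable. A function $\psi$ on $G$ is *$r$-tame* if $\psi\circ c\in\mathcal K_r$ for every program $c$. A function $\alpha\colon G\to\{0,1\}$ is *separating* if, whenever $g\ne g'$, there are $u,v\in G$ with $\alpha(ugv)\ne\alpha(ug'v)$.

Let $F$ be as in Lemma 5, let $G$ be its syntactic monoid, and write $\langle w\rangle$ for the image of a string $w$ in $G$. The function defined by $\alpha(\langle w\rangle)=F(w)$ is separating by the definition of $G$. It is also $1$-tame. To see this, write each $g_j$ of a program as a string, replace each letter $\omega$ of this string by $\ell_j\omega$, and use properties 1 and 2.

**Lemma 6.** *Let $G$ be a finitely generated monoid with a separating $1$-tame function $\alpha$.*

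1. *If $G$ is nontrivial, then $\mathcal K$ counts modulo some prime.*
2. *If $\mathcal K$ counts modulo no prime other than $p$, then $G$ is a finite $p$-group. It has a central series of length at most $\kappa\,k(2)$ with elementary abelian factors.*

*Proof.* Let $k=k(2)$. Given $u,g,v\in G$, put $s_j=\alpha(ug^jv)$ and $\sigma_j=(s_j,\dots,s_{j+k-1})$. For all $i,b\ge0$, the function $z\mapsto s_{i+b|z|}$ is in $\mathcal K$ on every cube. Applying Lemma 3 to $s_{i+|z|}$ and $s_{j+|z|}$ on $\{0,1\}^k$ gives
$$\sigma_i=\sigma_j\iff\sigma_{i+1}=\sigma_{j+1}.$$
Hence $s$ is purely periodic, with least period $m\le2^k$. If a prime $q$ divides $m$, then $m/q$ is not a period. So $\chi(j)=s_{i+jm/q}$ is a nonconstant function on $\mathbb Z_q$ for some $i$, and $\mathcal K$ counts modulo $q$. If $g\ne1$, we can choose $u,v$ with $s_0\ne s_1$. This proves the first claim.

Under the hypothesis of the second claim, $m$ is always a power of $p$, and so divides $p^k$. Since $\alpha$ is separating, $g^{p^k}=1$ for all $g$, and $G$ is a group.

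The iterated commutator $c(z)=[g_1^{z_1},\dots,g_\kappa^{z_\kappa}]$ is a program, and it equals $1$ unless all $z_j$ are $1$. No function $\alpha(u\,c(z)\,v)$ takes a value exactly once, so separation gives $[g_1,\dots,g_\kappa]=1$. Thus $G$ is nilpotent of class less than $\kappa$. Being finitely generated and of finite exponent, it is finite. To obtain the series, refine each factor $B$ of the lower central series by $B\supseteq B^p\supseteq\dots\supseteq B^{p^k}=1$. ∎

**Lemma 7.** *Let $F$ be as in Lemma 5, and suppose that its syntactic monoid $G$ is a finite group. There are elements $h_S\in G$ such that, with the factors in a fixed order,*
$$\langle\omega\rangle=\prod_{S\subseteq[D],\ |S|<\kappa}h_S^{\,\omega^S}\qquad\text{for all }\omega\in\Omega .$$

*Proof.* Let $H$ be the subgroup of $G^\Omega$ generated by the maps $\omega\mapsto\langle\omega\cap S\rangle$ for $S\subseteq[D]$. If $c\in H$, then $\omega\mapsto c(\omega\cap S)$ is also in $H$. As $H$ is finite, each $c\in H$ is a product of generators. Hence $\omega\mapsto\alpha(u\,c(\omega)\,v)$ is in $\mathcal K$ for all $u,v\in G$, by property 2.

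Start with $c(\omega)=\langle\omega\rangle$, and process the sets $S\subseteq[D]$ in order of nondecreasing size. We maintain that $c\in H$ and that $c$ equals $1$ on all sets already processed. At $S$, let $h_S=c(S)$ and $b_S(\omega)=c(\omega\cap S)$. All proper subsets of $S$ have been processed, so $b_S(\omega)=h_S^{\,\omega^S}$. Replacing $c$ by $b_S^{-1}c$ preserves the invariant. In the end $c=1$, so the original map is the product of the $b_S$.

Finally, $b_S$ lies in $H$ and equals $1$ on every proper subset of $S$. If $|S|\ge\kappa$, separation gives $h_S=1$, as in the previous proof. ∎

### 4.3 Tame functions on $p$-groups

Lemma 6 bounds the exponent and the nilpotency class of $G$, but its order may grow with $D$. We therefore need a degree bound for tame functions that is independent of the order of the group.

**Lemma 8.** *For all $k$ and $\epsilon>0$ there is an $M$ with the following property. Let $V$ be a finite vector space over $\mathbb F_p$, and let $F_z\colon V\to\mathbb C$ satisfy $|F_z|\le1$ for each nonzero $z\in\{0,1\}^k$. Then*
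$$x\mapsto\mathbb E_{h\in V^k}\prod_{z\ne0}F_z(x+z\cdot h)$$
*is everywhere within $\epsilon$ of a linear combination of at most $M$ phases of degree less than $k$.*

*Proof.* We first show that, for $j\geq 1$ and $\eta>0$, every $F$ with $|F|\le1$ can be written as
$$F=R+\sum_{i=1}^{m}c_i\,\mathrm e(P_i),\qquad\|R\|_{U^j}\le\eta,\quad|c_i|\le1,\quad\deg P_i<j,\tag{1}$$
where $m$ depends only on $p$, $j$ and $\eta$.

Keep a list $\mathcal B$ of polynomials of degree less than $j$ that vanish at $0$. It is initially empty. Put $R=F-\mathbb E[F\mid\mathcal B]$. While $\|R\|_{U^j}>\eta$, apply (F3) to $R/2$ and add the resulting polynomial, minus its value at $0$, to $\mathcal B$. Each step increases $\|\mathbb E[F\mid\mathcal B]\|_2^2\le1$ by at least $4c^2$, so the number of steps is bounded. In the end, $\mathbb E[F\mid\mathcal B]$ is a function, bounded by $1$, of boundedly many polynomials with values in $p^{-j}\mathbb Z/\mathbb Z$. Its Fourier expansion gives (1).

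Now order the nonzero $z$ by nondecreasing weight. We prove the lemma for the product over each initial segment of this order, by induction on its length. The empty product is a phase. Let $z$ be the last element of the segment, and decompose $F_z$ by (1) with $j=|z|$ and $\eta=\epsilon/2$.

Every other factor is independent of $h_i$ for some $i\in z$. Fix $x$ and the $h_i$ with $i\notin z$, and apply the Cauchy–Schwarz inequality once for each $i\in z$. This bounds the contribution of $R$ by the box norm of $(h_i)_{i\in z}\mapsto R(x+\sum_{i\in z}h_i)$. That norm equals $\|R\|_{U^j}\le\epsilon/2$, for every $x$.

For each polynomial $P$ in (1), we have $\sum_{y\subseteq z}(-1)^{|y|}P(x+y\cdot h)=0$. Therefore
$$\mathrm e(P(x+z\cdot h))=\mathrm e(\pm P(x))\prod_{\emptyset\ne y\subsetneq z}\mathrm e(\pm P(x+y\cdot h)).$$
Absorb the factors of the last product into the functions $F_y$. The contribution of $\mathrm e(P)$ becomes the phase $\mathrm e(\pm P(x))$ times an average over a shorter segment. Approximate each of these $m$ averages to within $\epsilon/(2m)$ by induction. Products of phases of degree less than $k$ are again such phases, so this completes the proof. ∎

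**Lemma 9.** *For every $r$ there is an $s$ such that, for every finite vector space $V$ over $\mathbb F_p$, all $s$-fold differences of every $r$-tame $\psi\colon V\to\mathbb F_p$ vanish.*

*Proof.* Let $k=k(2r)$. Each function $z\mapsto\psi(x+z\cdot h)$ on $\{0,1\}^k$ is in $\mathcal K_r$. By Lemma 3, two of them that agree outside $0$ also agree at $0$. Hence there is a single map $\Phi$ such that $\psi(x)=\Phi\big((\psi(x+z\cdot h))_{z\ne0}\big)$ for all $x$ and $h$. For $b\in\mathbb F_p$, it follows that
$$\mathbf 1[\psi(x)=b]=\sum_{y\,:\,\Phi(y)=b}\ \mathbb E_h\prod_{z\ne0}\mathbf 1[\psi(x+z\cdot h)=y_z].$$
There are at most $p^{2^k}$ summands. By Lemma 8, the left-hand side is everywhere within $1/3$ of a linear combination of boundedly many phases. As it takes only the values $0$ and $1$, it is determined by these phases. Thus $\psi$ is a function of polynomials $P_1,\dots,P_M$ of degree less than $k$, where $M$ is bounded in terms of $r$. We may assume that $P_i(0)=0$.

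Write $V=\mathbb F_p^n$ and pull all functions back to $\mathbb N^n$. By (F3) and Newton's formula, $P_i=Q_i/p^k \bmod 1$ for a rational polynomial $Q_i$ of degree less than $k$ that maps $\mathbb N^n$ to $\mathbb N$. So $\psi$ is a function of the residues $Q_i\bmod p^k$. By (F1), it is a linear combination modulo $p$ of the products $\prod_i\binom{Q_i}{j_i}$ with $j_i<p^k$. These are integer-valued polynomials of degree less than $s=Mkp^k$. ∎

**Lemma 10.** *For all $L$ and $r$ there is a $d(L,r)$ with the following property. If a finite $p$-group $G$ has a central series of length at most $L$ with elementary abelian factors, then all $d(L,r)$-fold differences of every $r$-tame $\psi\colon G\to\mathbb F_p$ vanish.*

*Proof.* We use induction on $L$, with $d(0,r)=1$. Let $N$ be the bottom factor of the series, so that $N$ is central and elementary abelian. Call a difference in a direction from $N$ an *$N$-difference*. These commute with all differences. Note also that a difference of an $r$-tame function is $2r$-tame.

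Apply Lemma 9 to the functions $y\mapsto\psi(xy)$ on $N$. It gives an $s$, depending only on $r$, such that all $s$-fold $N$-differences of $\psi$ vanish. It therefore suffices to find a bound $d'(r,s)$ for the $r$-tame functions with this property. We do so by induction on $s$, for all $r$ at once. If $s=0$, then $\psi=0$.

Let $s\ge1$. Every $(s-1)$-fold $N$-difference of $\psi$ is constant on the cosets of $N$. Since programs over $G/N$ lift to $G$, it induces a $2^{s-1}r$-tame function on $G/N$. Its $b$-fold differences therefore vanish, where $b=d(L-1,2^{s-1}r)$. By commutativity, every $b$-fold difference of $\psi$ has vanishing $(s-1)$-fold $N$-differences. It is also $2^br$-tame, so we can take $d'(r,s)=b+d'(2^br,s-1)$. ∎

We can now prove the structure theorem.

**Theorem 11.** *Let $\mathcal K$ be a closed class of Boolean functions.*

1. *The members of $\mathcal K$ have bounded degree over $\mathbb F_p$ if and only if $\mathcal K$ does not conjoin and counts modulo no prime other than $p$.*
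2. *They depend on boundedly many variables if and only if $\mathcal K$ does not conjoin and counts modulo no prime.*

*Proof.* Conjunctions have full degree. If the functions $\chi(|z|)$ have bounded degree over $\mathbb F_p$, then by (F1) $\chi$ has a period that is a power of $p$. If it also has period $q\ne p$, it is constant. Furthermore, conjunctions and sufficiently long counters depend on all their variables. So the conditions are necessary.

Suppose that $\mathcal K$ omits the conjunction of $\kappa$ variables, counts modulo no prime other than $p$, and has unbounded degree. Let $d=d(\kappa\,k(2),1)$ be as in Lemma 10, and let $D=d\kappa$. Splitting a large monomial into sets of size $D$ verifies the hypothesis of Lemma 5. Let $F$ be the function it provides, with syntactic monoid $G$ and separating $1$-tame function $\alpha$.

By Lemmas 6 and 10, $G$ is a finite $p$-group and all $d$-fold differences of $\alpha$ vanish modulo $p$. In other words, the linear extension of $\alpha$ to the group algebra $\mathbb F_p[G]$ vanishes on every product $(h_1-1)\cdots(h_j-1)$ with $j\ge d$. By Lemma 7,
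$$F(\omega)=\alpha\Big(\prod_{|S|<\kappa}\big(1+\omega^S(h_S-1)\big)\Big)\qquad(\omega\in\Omega).$$
Expanding the product shows that $F$ has degree at most $(d-1)(\kappa-1)<D$ on $\Omega$. This contradicts property 3 of Lemma 5 and proves the first statement.

For the second, suppose that $\mathcal K$ does not conjoin and that its members depend on arbitrarily many variables. Then Lemma 5 applies with $D=1$. The resulting $F$ is nonconstant, so its syntactic monoid is nontrivial. By Lemma 6, $\mathcal K$ counts modulo some prime. ∎

The second statement is much the easier one. It can also be derived from the sensitivity bound of Simon (1983) and Ramsey's theorem.

## 5 The Classification

### 5.1 Learning algorithms

Suppose that $\mathcal K(\mathcal A)$ has bounded degree over $\mathbb F_p$, and let $d$ be twice the bound. Introduce an indeterminate $y_{A,c}$ for each atom $A$ and each candidate $c$ for it. There are $O(n^{a+1})$ of these. A lexicon $\lambda$ determines a point $y^\lambda$, at which $y_{A,c}$ is $1$ if $\lambda(A)=c$ and $0$ otherwise.

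**Lemma 12.** *Every grounding $g$ of an example $(\varphi,O)$ has an associated polynomial $Q_g$ over $\mathbb F_p$, of degree at most $d$, such that $Q_g(y^\lambda)=\mathrm{val}_\lambda(\varphi,g)$ for all $\lambda$. In polynomial time one can compute a set $\mathcal G$ of groundings, together with their polynomials, such that these polynomials span all the $Q_g$.*

*Proof.* Fix a default candidate in every category. Given a filling $c$ of the slots and a set $T$ of slots, let $c^T$ agree with $c$ on $T$ and use the defaults elsewhere. The function $T\mapsto\bar\varphi(c^T)$ is a product of two members of $\mathcal K(\mathcal A)$, so it has degree at most $d$. Its coefficient at $S$ is
$$\varphi_S(c|_S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\bar\varphi(c^T),$$
which depends only on $c|_S$. Hence
$$\bar\varphi(c)=\sum_{|S|\le d}\varphi_S(c|_S),\tag{2}$$
and all terms of this sum can be tabulated in polynomial time. Let $A_i(g)$ be the atom that $g$ makes of slot $i$. We define
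$$Q_g=\sum_{|S|\le d}\ \sum_{c\in\prod_{i\in S}C_i}\varphi_S(c)\prod_{i\in S}y_{A_i(g),c_i}.\tag{3}$$
By (2), it has the required values. Each summand depends on $g$ through at most $b=ad$ variables.

If there is no grounding, let $\mathcal G=\emptyset$. Otherwise fix a grounding $g_0$. Every grounding is of the form $\pi g_0$ for a permutation $\pi$ of $O$. Let $\mathcal G$ consist of those for which $\pi$ moves at most $3b$ objects. This set has polynomial size.

Suppose that $\pi$ moves more than $3b$ objects. A cycle of length $l\ge2$ contains $\lfloor l/2\rfloor\ge l/3$ disjoint pairs $\{o,\pi(o)\}$, so we can choose $b+1$ such pairs. For $J\subseteq[b+1]$, let $\sigma_J$ transpose the pairs indexed by $J$. For each summand of (3), some pair avoids the images under $g_0$ of all variables on which the summand depends. Therefore
$$\sum_{J\subseteq[b+1]}(-1)^{|J|}Q_{\pi\sigma_Jg_0}=0 .$$
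The permutation $\pi\sigma_J$ fixes every fixed point of $\pi$. It also fixes $\pi(o)$ for every pair $\{o,\pi(o)\}$ indexed by $J$. For $J\neq\emptyset$ it thus moves fewer objects than $\pi$. By induction on the number of moved objects, $Q_{\pi g_0}$ is in the required span. ∎

**Lemma 13.** *If $\mathcal K(\mathcal A)$ has bounded degree over some $\mathbb F_p$, then $\mathcal A$ is learnable, and an optimal grounding for a given lexicon and example can be found in polynomial time. If the members of $\mathcal K(\mathcal A)$ depend on boundedly many variables, then $\mathcal A$ is SQ-learnable.*

*Proof.* If $Q_g(y^\lambda)=1$ for some grounding, then $Q_g(y^\lambda)\ne0$ for some $g\in\mathcal G$. So it suffices to try the groundings in $\mathcal G$.

The learner works online. It maintains a vector space $Z$ of polynomials that vanish at $y^\lambda$, initially $Z=\{0\}$. It predicts $0$ if $Q_g\in Z$ for all $g\in\mathcal G$, and $1$ otherwise. By Lemma 12, the prediction $0$ is always correct. If the prediction $1$ is wrong, then all $Q_g$ vanish at $y^\lambda$, and the learner adds those with $g\in\mathcal G$ to $Z$. This increases the dimension of $Z$, so there are $O(n^{(a+1)d})$ mistakes. A polynomial-time online learner with polynomially many mistakes yields a PAC learner (Littlestone, 1989).

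For the last claim, let $p=2$ and let $d$ be twice the bound on the number of variables. Call a slot *relevant* if it belongs to a set $S$ for which $\varphi_S$ is not identically zero. By (2), the table depends only on the relevant slots, and these can be found in polynomial time. Let $\gamma$ be the largest size of a category. For a uniformly random filling $c$, the function $T\mapsto\bar\varphi(c^T)$ depends on any given relevant slot with probability at least $\gamma^{-d}$. It always depends on at most $d$ slots. So at most $d\gamma^d$ slots are relevant.

For every assignment $\rho$ of candidates to at most $d\gamma^d$ atoms, define a Boolean feature of examples. It holds if some grounding sends all relevant slots to atoms in the domain of $\rho$ and makes $\varphi$ true under $\rho$. There are polynomially many features. Each can be computed in polynomial time, because the relevant slots involve boundedly many variables. The label is the disjunction of the features with $\rho\subseteq\lambda$, and disjunctions are SQ-learnable (Kearns, 1998). ∎

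The same proofs apply to Boolean combinations of any fixed number of terms.

### 5.2 Lower bounds

In an arbitrary algebra, the terms that express conjunctions or counters may be very large. Our reductions therefore use only terms whose size is independent of the size of the task.

**Lemma 14.** *Let $f,f'\in\mathcal K(\mathcal A)$ have $m$ variables, and let $B$ be a finite family of hidden functions from a nonempty scene $O$ to $\{0,1\}$. There are $O(|B|)$ unary words and a lexicon with the following property. Given the names of $b_1,\dots,b_m\in B$, one can write down a description whose label on $O$ is*
$$\max_{o\in O}\ (f\wedge f')(b_1(o),\dots,b_m(o)).$$
*It uses at most one variable, and its number of symbols depends only on $f$ and $f'$.*

*Proof.* For each $b\in B$, each category $C$ and each map $c\colon\{0,1\}\to C$, introduce a word $w_{b,c}$, and let $\lambda(w_{b,c}(o))=c(b(o))$. Fix possibly negated terms that represent $f$ and $f'$ as in Definition 2. Wherever a slot is filled by $c(z_j)$, put the symbol $w_{b_j,c}(x)$. ∎

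**Lemma 15.** *Assume (H). If $\mathcal K(\mathcal A)$ conjoins, or counts modulo two primes $p<q$, then $\mathcal A$ is not learnable.*

*Proof.* Let $P$ be a nonconstant predicate of arity $k$, and let $x\in\{0,1\}^n$ be a secret. Take the scene $O=P^{-1}(1)$. For $i\in[n]$ and $j\in[k]$, let $u_{i,j}(o)=\mathbf 1[x_i\ne o_j]$. Then
$$P(x_{i_1},\dots,x_{i_k})=\max_{o\in O}\ \mathbf 1\Big[\sum_{j=1}^k u_{i_j,j}(o)=0\Big].\tag{4}$$
If $\mathcal K(\mathcal A)$ conjoins, it contains $\neg z_1\wedge\dots\wedge\neg z_k$. Lemma 14 then turns each tuple $(i_1,\dots,i_k)$ into an example with label (4), in a task of size $O_k(n)$.

Suppose instead that $\mathcal K(\mathcal A)$ counts modulo $p$ and $q$. Let $p'$ and $q'$ be the least powers of $p$ and $q$ that exceed $\sqrt k$. Both are at most $q\sqrt k$. Since $p'q'>k$, the sum in (4) vanishes exactly when it is divisible by both. Let $B$ consist of all products of at most $q\sqrt k$ of the functions $u_{i,j}$, including the empty product.

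By (F1), the indicator of divisibility by $p'$ is congruent modulo $p$ to a sum $b_1(o)+\dots+b_m(o)$ of members of $B$, with repetitions allowed. The number $m$ depends only on $k$, and the names of the $b_i$ can be read off from the tuple. Let $\chi$ witness counting modulo $p$. As it is nonconstant on $\mathbb Z_p$, there is an $r$ with $\chi(r)=0$ and $\chi(r+1)=1$. The indicator therefore equals $f(b_1(o),\dots,b_m(o))$, where $f(z)=\chi(r+|z|)$ is in $\mathcal K(\mathcal A)$. Divisibility by $q'$ is treated in the same way. Lemma 14 again gives examples with label (4), now in a task of size $O_k(n^{q\sqrt k})$.

In either case, a learner run with $\epsilon=\delta=1/20$ uses $O_k(n^{c\sqrt k})$ examples, where $c$ does not depend on $k$. Choose $s>c\sqrt{c_0s}$, and take $P$ from (H). For large $n$, we can train the learner on the first $n^s-1$ tuples and accept if it predicts the last label correctly. If the learner or its predictor fails or exceeds its time bound, we predict $0$. On the output of the generator, this test accepts with probability at least $9/10$. On random labels it accepts with probability $1/2$. This contradicts (H). ∎

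The next proof is the variance argument familiar from Blum et al. (1994).

**Lemma 16.** *If $\mathcal K(\mathcal A)$ conjoins, or counts modulo some prime $q$, then $\mathcal A$ is not SQ-learnable.*

*Proof.* In the first case let $q=2$ and $\chi(j)=j$. In the second, let $\chi$ witness counting. For a secret $x\in\mathbb Z_q^{k\times n}$, give a uniformly random tuple $i\in[n]^k$ the label
$$y_x(i)=\chi(x_{1,i_1}+\dots+x_{k,i_k}).$$
These labelled tuples can be turned into examples in a task of size $O_k(n)$. In the first case, use (4) with the parity predicate. In the second, write each entry of $x$ as a sum of $q-1$ hidden bits, and use Lemma 14 with one object.

Choose $x$ uniformly. The labels of distinct tuples are pairwise independent, and each takes either value with probability at least $1/q$. For any query $\theta$, the expectation $\mathbb E_i\,\theta(i,y_x(i))$ thus has variance at most $n^{-k}$ as a function of $x$.

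Fix the learner's random choices, and answer every query with the mean of this expectation over $x$. The queries, say $M$ of them, and the final predictor are then independent of $x$. The mean error of that predictor is at least $1/q$. Let $\epsilon=1/(2q)$, and assume without loss of generality that the tolerance is $\eta<\epsilon$. By Chebyshev's inequality, for all but a fraction $(M+1)\eta^{-2}n^{-k}$ of the secrets, all answers are valid and the error exceeds $\epsilon$.

For an efficient learner, $(M+1)\eta^{-2}=O_k(n^c)$ with $c$ independent of $k$. Taking $k>c$ and $n$ large gives a contradiction. ∎

**Theorem 17.** *Let $\mathcal A$ be a template algebra.*

1. *If $\mathcal K(\mathcal A)$ does not conjoin and counts modulo at most one prime, then it has bounded degree over some prime field, $\mathcal A$ is learnable, and optimal groundings can be found in polynomial time.*
2. *Otherwise, $\mathcal K(\mathcal A)$ has unbounded degree over every prime field and, assuming (H), $\mathcal A$ is not learnable.*
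3. *Unconditionally, $\mathcal A$ is SQ-learnable if and only if $\mathcal K(\mathcal A)$ does not conjoin and counts modulo no prime.*

*The upper bounds hold for every fixed maximal arity and any number of variables. The lower bounds hold already for unary words, one variable, and a scene that is the same in all examples.*

*Proof.* The first statement follows from Theorem 11 and Lemma 13, and the second from Theorem 11 and Lemma 15. The third follows from Theorem 11 and Lemmas 13 and 16. ∎

## 6 Example Instantiations of the Classification

We illustrate the theorem in the three application domains of Björklund et al. (2022). In each, the unknowns are the meanings of the words.

### 6.1 String languages

Let $L\subseteq\Xi^*$ be decidable in polynomial time. Let $\mathcal A_L$ be the algebra of strings with concatenation and the membership test for $L$. Its only category is $\Xi\cup\{\varepsilon\}$, so an atom denotes either a letter or the empty string.

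**Corollary 18.** *Assuming (H), $\mathcal A_L$ is learnable if and only if the syntactic monoid of $L$ is a finite group of prime power order.*

*Proof.* Let $G$ be the syntactic monoid and $\alpha$ its acceptance function. The class $\mathcal K(\mathcal A_L)$ consists of the functions $\alpha\circ c$, for programs $c$, and their complements. If $\mathcal A_L$ is learnable, Theorem 17 and Lemma 6 show that $G$ is a finite $p$-group.

Conversely, if $G$ is a finite $p$-group, the augmentation ideal of $\mathbb F_p[G]$ is nilpotent. Expanding $c=\prod_j(1+\ell_j(g_j-1))$ then shows that $\alpha\circ c$ has bounded degree. ∎

For example, the test that the number of occurrences of a letter is divisible by $m$ gives a learnable algebra for $m=4$ and $m=5$, but not for $m=6$. Neither $(ab)^*$ nor any nonregular language gives one.

### 6.2 Picture languages

Consider the collage operation that scales four pictures by $1/2$ and places them in the quadrants of the unit square. Let each atom denote either the unit square or a triangle covering half of it. Evaluation tests whether the symmetric difference between a picture and the unit square has area at most $\theta$, where $0\le\theta<1/2$ is rational.

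In the complete term of depth $h$, a filling with $j$ triangles leaves an area of $j/(2\cdot4^h)$ uncovered. Fix $\lfloor2\theta4^h\rfloor$ slots to be triangles. The test then succeeds exactly when all remaining slots are squares, and there are at least $(1-2\theta)4^h$ of them. So the class conjoins. Under (H), neither this algebra nor any extension of it is learnable.

### 6.3 Scene descriptions

Suppose that conjunction is interpreted as the minimum on $[0,1]$, that evaluation compares with $1/2$, and that the candidates include $0$ and $1$. The class then conjoins, so the scene logic of Björklund et al. (2022) is on the hard side, even with finitely many truth values.

For two-valued logic with an arbitrary finite set of connectives, and assuming (H), the algebra is learnable exactly when all connectives are affine over $\mathbb F_2$. Affine connectives give degree at most $1$. Any other connective has a restriction $f(x,y)$ that takes some value $c$ at just one point $(u,v)$. If $u\ne c$, then $f(x,v)$ is negation, and by composing with it we may assume that $u=c$. Nesting $f$ in its first argument now yields functions with arbitrarily many variables that take the value $c$ exactly once. Hence the class conjoins.

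## 7 Conclusion and future work

We have classified the template algebras with finite categories according to whether they can be learnt from grounded descriptions. Long conjunctions and counting modulo two primes are the only obstacles. When both are absent, learning and grounding reduce to linear algebra over a prime field.

The degree bound in Theorem 11 comes from Ramsey's theorem and the inverse theorem for the Gowers norms, and we have not tried to estimate it. The case of two primes is the only one in which a description needs two conjuncts, and the classification for descriptions with a single conjunct remains open. Finally, our lower bounds extend to larger candidate families, but they rely on unfavourable distributions of examples. It would be valuable to know which natural distributions avoid them, and what the positive side looks like when the candidates form a continuum.
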